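# A Direct Proof that the Stein-type KDS Characterizes Reversible Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion can be fitted to equilibrium data by minimizing the Stein-type kernel deviation from stationarity (SKDS). Bleile, Lumpp and Drton justify this loss by showing that it is zero exactly when the diffusion is stationary and reversible under the target distribution. We give a short proof that uses one test function for each implication: an antisymmetric function of two time points, and the Wronskian of two solutions of a Dirichlet problem on a ball. The argument needs no stream coefficient, Wasserstein bound or core of the generator, and it does not invoke the detailed balance criterion. Stationarity requires no separate proof. The same argument covers unbounded Lipschitz coefficients that are integrable under the target, and it does not assume that the target has a density.

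## 1 Introduction

Many systems with feedback are observed only after they have settled into equilibrium. One way to model such data is through the stationary law of a stochastic differential equation (SDE)

$$
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t \tag{1}
$$

in $\mathbb R^d$. Since no trajectories are available, the coefficients must be fitted with a loss that sees only samples from a target distribution $\mu$. It is then important to know what a zero of the loss says about the process.

Lorch et al. (2024) obtain such a loss, the *kernel deviation from stationarity* (KDS), by testing the generator of (1) on a reproducing kernel Hilbert space (RKHS). Bleile et al. (2026) test a first-order operator on vector fields instead. The resulting *Stein-type KDS* (SKDS) is cheaper to evaluate. Their main theorem (Theorem 7 in their paper) states that it vanishes if and only if the diffusion is stationary and reversible with density $\mu$.

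Their proof first derives stationarity from a core theorem. It then represents the irreversible part of the drift by a skew-symmetric stream coefficient, controls the resulting term through a kernel integral operator, and concludes with the detailed balance criterion. The opposite implication passes through a Wasserstein bound.

Our contribution is a proof that dispenses with these steps. We relate the SKDS directly to the exchangeability of the pairs $(X_0,X_t)$, a property that expresses stationarity and reversibility at once. We begin by collecting the definitions and the textbook facts that the proof uses.

## 2 Background

We write $C_b^n$ for the $C^n$ functions that are bounded together with their derivatives up to order $n$, and $C_c^n$ for those with compact support. A vector field $g$ has Jacobian $(\nabla g)_{ij}=\partial_jg_i$. The target $\mu$ is a Borel probability measure on $\mathbb R^d$, and $\mathbb E_\mu[\varphi]=\int\varphi\,d\mu$. The function $\sigma:\mathbb R^d\to\mathbb R^{d\times d}$ is continuous, and $a=\sigma\sigma^T$. We assume throughout:

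> **(A)** The functions $b$ and $a$ are Lipschitz and $\mu$-integrable, and $a(x)$ is positive definite for every $x$.

No uniform lower bound on $a$ is imposed.

**Kernel Theory.** Let $k$ be a kernel on $\mathbb R^d$ with RKHS $\mathcal H$. The RKHS $\mathcal H^d$ of $K=kI_d$ consists of the vector fields with components in $\mathcal H$. Suppose that $k\in C_b^{(2,2)}$, so that $\partial_x^\alpha\partial_y^\alpha k$ is continuous and bounded for $|\alpha|\le2$. Then each $f\in\mathcal H$ is $C^2$, with $|\partial^\alpha f(x)|^2\le\|f\|_{\mathcal H}^2\,(\partial_x^\alpha\partial_y^\alpha k)(x,x)$ for $|\alpha|\le 2$ (Steinwart and Christmann, 2008, Cor. 4.36). In particular,

$$
\mathcal H^d\subseteq C_b^2(\mathbb R^d,\mathbb R^d). \tag{2}
$$

**Diffusions and Reversibility.** Under (A), equation (1) defines a time-homogeneous Markov process with continuous paths on $[0,\infty)$; see Appendix A.1. Its differential operator is

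$$
\mathcal Lf=\langle b,\nabla f\rangle+\tfrac12\operatorname{tr}(a\nabla^2f).
$$

We always take $X_0\sim\mu$, except that $\mathbb E_x$ refers to the process started at the point $x$. We call the diffusion *$\mu$-reversible* if it is stationary and $(X_t)_{0\le t\le T}$ has the same law as $(X_{T-t})_{0\le t\le T}$ for every $T$. By the Markov property (Appendix A.2), this is equivalent to

$$
(X_0,X_t)\overset{d}{=}(X_t,X_0)\qquad\text{for all }t\ge0. \tag{3}
$$

**Stein-type Kernel Deviation from Stationarity.** The loss is built from the following operator.

**Definition 1** (SKDS; Bleile et al., 2026). For $g\in C^1(\mathbb R^d,\mathbb R^d)$, let

$$
\mathcal Sg=2\langle b,g\rangle+\operatorname{tr}(a\nabla g).
$$

With $\mathcal H^d_{\le1}$ the unit ball of $\mathcal H^d$, set

$$
\operatorname{SKDS}(\mathcal S,\mu;\mathcal H^d_{\le1})=\Big(\sup_{g\in\mathcal H^d_{\le1}}\mathbb E_\mu[\mathcal Sg]\Big)^2 .
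$$

**The Dirichlet Problem.** We use one fact from the theory of elliptic equations (Gilbarg and Trudinger, 2001, Theorem 6.14). Let $U$ be an open ball and $0<\gamma<1$. Suppose that $a$, $b$ and $f$ are $\gamma$-Hölder on $\overline U$, and that $a\succeq\delta I_d$ there for some $\delta>0$. Then for each $\lambda>0$ the problem

$$
\lambda u-\mathcal Lu=f\ \text{ in }U,\qquad u=0\ \text{ on }\partial U \tag{4}
$$

has a solution $u\in C^{2,\gamma}(\overline U)$. For $d=1$ this is the corresponding elementary fact about linear two-point boundary value problems. Since $\overline U$ is compact, (A) supplies the conditions on $a$ and $b$ for every ball. This existence result involves no target distribution and no symmetry, and it holds equally for irreversible diffusions.

## 3 Characterization of Reversible Diffusions

The functional $g\mapsto\mathbb E_\mu[\mathcal Sg]$ is linear. Hence the SKDS vanishes if and only if the *Stein identity*

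$$
\mathbb E_\mu[\mathcal Sg]=0 \tag{5}
$$

holds for all $g\in\mathcal H^d$. We first study (5) without reference to a kernel. All proofs are given in Appendix B.

### 3.1 Two Test Functions

An antisymmetric function of an exchangeable pair has mean zero. Stein (1986) applies this principle to $(g(x)+g(y))(y-x)$. Röllin (2008) discusses its relation to generators, and Du (2020) uses pairs produced by a diffusion. A bounded version of Stein's function, evaluated at $(X_0,X_t)$ for small $t$, yields the first implication.

**Lemma 2** (Reversibility implies the Stein identity). *If the diffusion is $\mu$-reversible, then (5) holds for all $g\in C_b^2(\mathbb R^d,\mathbb R^d)$.*

For the converse we use the Wronskian field $u\nabla v-v\nabla u$ from Green's second identity. If $u$ and $v$ vanish on a sphere, their gradients are parallel there. The field therefore vanishes on the sphere together with its Jacobian, so it can be inserted into (5) without a cutoff.

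**Lemma 3** (Wronskian test field). *Let $U$ be an open ball, and let $u,v\in C^2(\overline U)$ vanish on $\partial U$. Put $w=u\nabla v-v\nabla u$ on $U$ and $w=0$ elsewhere. Then $w\in C_c^1(\mathbb R^d,\mathbb R^d)$ and*

$$
\mathcal Sw=2\,(u\,\mathcal Lv-v\,\mathcal Lu)\,\mathbf 1_U. \tag{6}
$$

When $u$ and $v$ solve problems of the form (4), the Stein identity for $w$ says that the resolvent of the diffusion killed outside $U$ is symmetric. Letting the ball grow gives (3).

**Proposition 4** (The Stein identity implies reversibility). *If (5) holds for all $g\in C_c^\infty(\mathbb R^d,\mathbb R^d)$, then the diffusion is $\mu$-reversible.*

### 3.2 Consequences for the SKDS

The kernel now enters only through the inclusions $C_c^\infty\subseteq\mathcal H^d\subseteq C_b^2$.

**Theorem 5** (Zeros of the SKDS). *Assume (A). Let $K=kI_d$ with $k\in C_b^{(2,2)}$ and $C_c^\infty\subseteq\mathcal H$. Then $\operatorname{SKDS}(\mathcal S,\mu;\mathcal H^d_{\le1})=0$ if and only if the solution of (1) with initial law $\mu$ is stationary and reversible.*

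This contains Theorem 7 of Bleile et al. (2026), whose hypotheses are:

- (i) $\mu$ has a $C^1$ density with full support;
- (ii) $b$, $a$ and the stream coefficient $c$ lie in $C_b^1$;
- (iii) $K=kI_d$ with $k\in C_b^{(2,2)}$;
- (iv) $a$ is positive definite everywhere;
- (v) $C_c^\infty\subseteq\mathcal H$.

Indeed, (ii) and (iv) imply (A), while (iii) and (v) are our conditions on the kernel. Neither (i) nor the existence of $c$ is needed.

Condition (v) excludes the Gaussian kernel, whose RKHS contains only real-analytic functions. A standard Fourier argument (cf. Simon-Gabriel and Schölkopf, 2018) covers this case too. It plays no part in the proof of Theorem 5.

**Corollary 6** (Gaussian kernel). *Under (A), the equivalence in Theorem 5 also holds for $k(x,y)=\exp(-\|x-y\|^2/(2\ell^2))$ with any $\ell>0$.*

The linear and multi-layer perceptron models in the experiments of Bleile et al. (2026) have Lipschitz drift and constant positive definite $a$. They fall outside (ii), but they satisfy (A) whenever $\mu$ has a finite first moment.

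### 3.3 Comparison with Earlier Proofs

Table 1 compares our argument with that of Bleile et al. (2026, Appendices B.4 and B.5). Both rely on (2) and on the well-posedness of (1).

| Step | Bleile et al. (2026) | This paper |
|---|---|---|
| Preparation | Stream coefficient (Gorham et al., 2019), identity for the diffusion Stein operator, global divergence theorem | None |
| Reversible $\Rightarrow$ SKDS $=0$ | Detailed balance criterion, Wasserstein bound, bound on the stream term | Itô's formula for one antisymmetric function |
| SKDS $=0\Rightarrow$ stationary | Core theorem and martingale problem (Ethier and Kurtz, 1986) | No separate step |
| SKDS $=0\Rightarrow$ reversible | Stationarity, injectivity of a kernel integral operator, detailed balance criterion | Wronskian of two solutions of (4), Itô's formula, Laplace transform |

*Table 1: Ingredients of the two proofs.*

Part of the original argument can also be shortened by the integration by parts that is customary for kernel Stein discrepancies (Barp et al., 2019). Under (i) and (ii),

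$$
\mathbb E_\mu[\mathcal Sg]=\int\big\langle 2\mu b-\operatorname{div}(\mu a),\,g\big\rangle\,dx\qquad\text{for }g\in C_c^\infty .
$$

Thus (5) is the weak form of detailed balance. This computation does not by itself say anything about the law of the process. To finish along this route, one must still show that $\mu$ is stationary and then apply the classical reversibility criterion (Kolmogorov, 1937; Pavliotis, 2014, Prop. 4.5). Lemma 2 and Proposition 4 prove both of these facts directly.

The closest precedent for Proposition 4 is the work of Qian et al. (2002), from which we take the scheme of solving Dirichlet problems on growing balls and inverting a Laplace transform. For smooth, uniformly elliptic coefficients, they construct the backward and forward semigroups and establish their duality by this scheme (their Theorem 2). They then build an invariant density and characterize reversibility of the resulting stationary process (their Theorem 6).

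The additional ingredient here is Lemma 3. It turns the required Green identity into a single instance of the hypothesis (5). Consequently, we need no adjoint equation, no density and no prior knowledge of stationarity.

## 4 Conclusion

The characterization of reversible diffusions by the SKDS reduces to the equivalence of the Stein identity (5) with the exchangeability property (3). Each direction follows from one test function and one application of Itô's formula. Since the proof uses only local regularity and integrability of the coefficients, it also applies to the unbounded Lipschitz models with which the SKDS is used in practice.

---

# Supplementary Materials

## A ADDITIONAL BACKGROUND

We record two standard facts used in Section 2.

### A.1 The Diffusion Process

An SDE with locally Lipschitz coefficients of at most linear growth has a solution on $[0,\infty)$ for every initial law. The solution is unique in law and is a time-homogeneous Markov process (Ikeda and Watanabe, 1989, Chapter IV).

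Under (A), this applies to the coefficients $b$ and $a^{1/2}$, because the square root is smooth on positive definite matrices. The matrix $a^{-1/2}\sigma$ is orthogonal. By Lévy's characterization, passing between $\sigma$ and $a^{1/2}$ therefore only replaces the driving Brownian motion by another one. The same conclusions thus hold for (1).

### A.2 From Pairs to Paths

A $\mu$-reversible diffusion clearly satisfies (3). Conversely, let $P_tf(x)=\mathbb E_x[f(X_t)]$. Then (3) says that

$$
\int f\,P_th\,d\mu=\int h\,P_tf\,d\mu
$$

for all bounded measurable $f$ and $h$. Taking $f=1$ shows that $\mu$ is invariant, so the process is stationary.

Let $0=t_0<\dots<t_n=T$ and $s_i=t_i-t_{i-1}$, and let $f_0,\dots,f_n$ be bounded and measurable. The Markov property and $n$ applications of the symmetry give

$$
\begin{aligned}
\mathbb E\prod_{i=0}^nf_i(X_{t_i})
&=\int f_0\,P_{s_1}\big(f_1\cdots P_{s_n}f_n\big)\,d\mu\\
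&=\int f_n\,P_{s_n}\big(f_{n-1}\cdots P_{s_1}f_0\big)\,d\mu
=\mathbb E\prod_{i=0}^nf_i(X_{T-t_i}).
\end{aligned}
$$

## B PROOFS

### B.1 Proof of Lemma 2

*Proof.* For $g\in C_b^2(\mathbb R^d,\mathbb R^d)$, define

$$
F(x,y)=\sum_{i=1}^d\big(g_i(x)+g_i(y)\big)\sin(y_i-x_i),\qquad G(x,y)=\mathcal L[F(x,\cdot)](y).
$$

The function $F$ is antisymmetric and lies in $C_b^2$. At $y=x$ we have

$$
F=0,\qquad \nabla_yF=2g,\qquad \nabla_y^2F=\nabla g+(\nabla g)^T.
$$

Since $a$ is symmetric, it follows that $G(x,x)=\mathcal Sg(x)$.

By (3) and Itô's formula, for every $t>0$,

$$
0=\frac1t\,\mathbb E[F(X_0,X_t)]=\frac1t\int_0^t\mathbb E[G(X_0,X_s)]\,ds. \tag{7}
$$

The stochastic integral has mean zero because $\nabla_yF$ is bounded, $X_s\sim\mu$ and $\mathbb E_\mu[\operatorname{tr}a]<\infty$.

As $s\downarrow0$, continuity gives $G(X_0,X_s)\to\mathcal Sg(X_0)$ almost surely. Moreover,

$$
|G(X_0,X_s)|\le C\big(\|b(X_s)\|+\|a(X_s)\|\big).
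$$

The right-hand side is integrable and its law does not depend on $s$, so the variables $G(X_0,X_s)$ are uniformly integrable. Letting $t\downarrow0$ in (7) yields $\mathbb E_\mu[\mathcal Sg]=0$. ∎

### B.2 Proof of Lemma 3

*Proof.* On $\overline U$, the field $u\nabla v-v\nabla u$ is $C^1$ with Jacobian

$$
\big(\nabla v\,\nabla u^T-\nabla u\,\nabla v^T\big)+u\nabla^2v-v\nabla^2u. \tag{8}
$$

On $\partial U$ we have $u=v=0$. Hence $\nabla u$ and $\nabla v$ are both multiples of the normal vector there, and the term in parentheses is zero. The field and its Jacobian thus vanish on $\partial U$. Consequently, the extension $w$ by zero is in $C_c^1$, and $\mathcal Sw=0$ on the complement of $U$.

The term in parentheses in (8) is skew-symmetric, so its product with the symmetric matrix $a$ has trace zero. In $U$ we therefore obtain

$$
\mathcal Sw=2\langle b,u\nabla v-v\nabla u\rangle+u\operatorname{tr}(a\nabla^2v)-v\operatorname{tr}(a\nabla^2u)=2(u\,\mathcal Lv-v\,\mathcal Lu).
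$$

This proves (6). ∎

### B.3 Proof of Proposition 4

*Proof.* Mollification approximates any field in $C_c^1$ by fields in $C_c^\infty$, uniformly together with first derivatives. Since $a$ and $b$ are $\mu$-integrable, (5) holds on $C_c^1$.

Fix $f,h\in C_c^\infty(\mathbb R^d)$, $\lambda>0$ and $U=\{\|x\|<r\}$. Let $u$ and $v$ solve (4) with right-hand sides $f$ and $h$, respectively. Then $u\,\mathcal Lv-v\,\mathcal Lu=fv-hu$ in $U$. Applying (5) to the field of Lemma 3 gives

$$
\int_U(fv-hu)\,d\mu=0. \tag{9}
$$

Let $\tau_r=\inf\{t\ge0:X_t\notin U\}$. For $x\in U$ and $T>0$, Itô's formula gives

$$
u(x)=\mathbb E_x\big[e^{-\lambda(T\wedge\tau_r)}u(X_{T\wedge\tau_r})\big]+\mathbb E_x\int_0^{T\wedge\tau_r}e^{-\lambda t}f(X_t)\,dt.
$$

Here the stochastic integral has mean zero because $\sigma^T\nabla u$ is bounded on $\overline U$. Since $u=0$ on $\partial U$, the first term is at most $e^{-\lambda T}\sup_U|u|$ in absolute value. Letting $T\to\infty$, and treating $v$ in the same way, we find

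$$
u(x)=\mathbb E_x\int_0^{\tau_r}e^{-\lambda t}f(X_t)\,dt,\qquad
v(x)=\mathbb E_x\int_0^{\tau_r}e^{-\lambda t}h(X_t)\,dt.
$$

Now take $X_0\sim\mu$, and note that $\tau_r=0$ when $X_0\notin U$. Equation (9) becomes

$$
\mathbb E\int_0^{\tau_r}e^{-\lambda t}\big[f(X_0)h(X_t)-h(X_0)f(X_t)\big]\,dt=0.
$$

The paths are continuous on $[0,\infty)$, so $\tau_r\to\infty$ as $r\to\infty$. By dominated convergence and Fubini's theorem,

$$
\int_0^\infty e^{-\lambda t}D(t)\,dt=0,\qquad\text{where }D(t)=\mathbb E\big[f(X_0)h(X_t)-h(X_0)f(X_t)\big].
$$

The function $D$ is bounded and continuous, and $\lambda>0$ was arbitrary. Uniqueness of Laplace transforms gives $D\equiv0$. The products $f(x)h(y)$ with $f,h\in C_c^\infty$ determine probability measures on $\mathbb R^d\times\mathbb R^d$. Hence (3) holds, and the diffusion is $\mu$-reversible. ∎

### B.4 Proof of Theorem 5

*Proof.* "$\Rightarrow$": If the SKDS vanishes, then (5) holds on $\mathcal H^d$, which contains $C_c^\infty(\mathbb R^d,\mathbb R^d)$. By Proposition 4, the diffusion is $\mu$-reversible.

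"$\Leftarrow$": If the diffusion is $\mu$-reversible, then Lemma 2 and (2) give (5) on $\mathcal H^d$. Hence the SKDS vanishes. ∎

### B.5 Proof of Corollary 6

*Proof.* The Gaussian kernel lies in $C_b^{(2,2)}$, so "$\Leftarrow$" follows as in Appendix B.4.

For "$\Rightarrow$", write $k(x,y)=\kappa(x-y)$ and fix a coordinate vector $e_i$. Identity (5) holds for $\kappa(\cdot-y)e_i\in\mathcal H^d$ for every $y$. By Fubini's theorem, it holds for $(\kappa*\psi)e_i$ whenever $\psi$ is Lebesgue integrable.

The Fourier transform $\hat\kappa$ is smooth, even and positive. Thus every real Schwartz function $\varphi$ with $\hat\varphi\in C_c^\infty$ has the form $\kappa*\psi$, where $\hat\psi=\hat\varphi/\hat\kappa$. Such functions are dense in the real Schwartz space, as one sees by applying smooth even cutoffs to the Fourier transform. In particular, they approximate each function in $C_c^\infty$ uniformly together with first derivatives. Hence (5) holds on $C_c^\infty(\mathbb R^d,\mathbb R^d)$, and Proposition 4 applies. ∎
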